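# Non-Euclidean SAM: Lower Bounds for Every Base Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) uses one gradient to pick a perturbation from a set $\rho K$, and hands only the second, perturbed gradient to a base optimizer. For the Euclidean ball, this suffices to drive the gradient of a smooth convex function to zero with a *fixed* radius $\rho$. We ask when it suffices for *some* base optimizer, allowing arbitrary memory, randomness and computation. For exact full-batch gradients and a symmetric compact convex set $K$, such an optimizer exists if and only if $K$ is strictly convex. For $\ell_\infty$, $\ell_1$, spectral, layerwise and fixed-mask perturbations, we determine the worst-case gradient floor up to a universal constant. Strict convexity does not ensure efficiency. Suppose that the weights in $\mathbb R^d$ carry worst-case relative errors of order $d^{-\alpha}$, where $0<\alpha<1/2$. For normalized $\ell_p$ balls with $1<p<\infty$ and $p\ne2$, every base optimizer then needs $\exp(d^{\Omega(1)})$ gradients to reach a constant accuracy. The same holds for all non-ellipsoidal $\ell_p$-sums of a fixed strictly convex norm. Under the same errors, Euclidean SAM needs a number of steps independent of $d$.

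## 1 Introduction

SAM [Foret et al., 2021] is a wrapper around an optimizer. It computes a *clean* gradient, perturbs the weights in the resulting ascent direction, and passes the gradient at the perturbed weights to a base optimizer such as SGD, Adam or Muon. The clean gradient is then discarded.

With Euclidean perturbations, SAM makes the gradient of a smooth convex function small without shrinking its radius [Si and Yun, 2023]. Xie et al. [2024] turned this property into a design requirement and derived their parallel method SAMPa from it. They recommended the requirement for other SAM variants. They also asked whether the clean gradient should be reused, and found that mixing it into the update helps in practice.

Many variants change the shape of the perturbation. They use $\ell_p$ balls [Foret et al., 2021], subsets of the parameters [Mueller et al., 2023], or spectral norms [Zhong et al., 2026]. For SAM with Muon, Geetika et al. [2026] prove convergence up to a floor proportional to $\rho$. One may hope to remove such floors by matching the base optimizer to the geometry. Neither an upper bound nor a counterexample for one optimizer settles this, so we ask

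<p align="center"><i>For which perturbation sets can any base optimizer afford to discard the clean gradient?</i></p>

We treat SAM as an oracle and study all algorithms that query it. The objectives are convex with $L$-Lipschitz gradient, and the radius is fixed. Our contributions are the following.

- **A characterization of convergence.** With exact gradients, a convergent base optimizer exists if and only if the symmetric perturbation set is strictly convex (Theorem 4.3). Otherwise two objectives with different minimizers produce the same answers forever.
- **An exponential separation.** Among $\ell_p$-sums of a fixed strictly convex norm, $1<p<\infty$, only ellipsoids admit an efficient base optimizer that tolerates worst-case relative weight errors of order $d^{-\alpha}$, $\alpha<1/2$. All other members require $\exp(d^{\Omega(1)})$ queries (Theorem 4.7). This includes sets arbitrarily close to the Euclidean ball. The proof places a hard Brouwer fixed-point problem inside a convex objective.
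- **Tight floors for common variants.** For $\ell_\infty$, $\ell_1$, spectral, nuclear, layerwise and fixed-mask perturbations, the optimal floor is of order $L$ times the Euclidean radius of $\rho K$. For masks, it persists when the clean gradient at the same iterate is mixed in with any weight $\lambda\le1/2$.

## 2 Background and Challenge of Non-Euclidean SAM

We first recall why Euclidean SAM converges, and then explain what goes wrong with two natural extensions of the argument.

### 2.1 SAM and its geometry

Throughout, $\|\cdot\|$ is the Euclidean norm, and $K=-K\ne\{0\}$ is a compact convex subset of $\mathbb R^d$. Write
$$h_K(g)=\max_{e\in K}\langle g,e\rangle,\qquad R_K=\max_{e\in K}\|e\|.$$
Let $\phi(g)$ be a maximizer in the definition of $h_K(g)$, with any fixed Borel tie-breaking rule. At weights $x$, SAM returns
$$S_f(x)=\nabla f\big(x+\rho\,\phi(\nabla f(x))\big).\tag{SAM}$$
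For convex $f$ and $g=\nabla f(x)$, monotonicity of the gradient gives
$$\langle S_f(x),\phi(g)\rangle\ge\langle g,\phi(g)\rangle=h_K(g).\tag{1}$$
If $K$ is an ellipsoid, then $\phi(g)$ is a positive multiple of $Ag$ for a fixed matrix $A\succ0$. By (1), $-AS_f(x)$ is a descent direction.

### 2.2 Naive attempts

The first attempt treats the perturbation as an error. Since $\|S_f(x)-\nabla f(x)\|\le L\rho R_K$, the descent lemma shows that $x_{t+1}=x_t-S_f(x_t)/L$ satisfies
$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\le\frac{2L(f(x_0)-\inf f)}T+(L\rho R_K)^2.\tag{2}$$
This ignores how the perturbation was chosen, and it leaves a floor.

The second attempt looks for a preconditioner. For an $\ell_p$ ball, $\phi(g)$ is proportional to $\operatorname{diag}(|g_i|^{q-2})g$, where $1/p+1/q=1$. The preconditioner suggested by (1) therefore depends on the discarded gradient. The base optimizer would have to infer it.

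**Toy example.** Take $K=[-1,1]^2$, $\rho=1$, a small $\kappa>0$, and
$$f_\pm(x)=\max\{\tfrac12\|x\mp(\kappa,0)\|^2,\ 15|x_2|-2\}.$$
Near the origin the first term is active. If $x_2\ne0$, the perturbation moves to where the second term is active, so both functions return $(0,15\operatorname{sgn}x_2)$. These answers do not reveal the minimizer. To defeat every optimizer, we must also smooth the functions, make distant queries useless, and prevent queries that hit the ridge exactly.

## 3 SAM as an Oracle

A **base optimizer** knows $K$, $\phi$, $\rho$ and $L$. At step $t$ it chooses a query $x_t$ and an output $\hat x_t$, as measurable functions of a random seed and all earlier answers. It then receives $S_f(x_t)$. This model includes momentum, adaptive preconditioning, orthogonalized updates, averaging and every stepsize schedule. Parallel queries are counted one by one.

For efficiency we also consider finite precision. A **rounding of precision $\zeta$** is a map satisfying
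$$\|\operatorname{rd}(x)-x\|\le\zeta\|x\|.$$
The optimizer then receives $S_f(\operatorname{rd}(x_t))$. As in backward error analysis, the rounding is worst-case: it may depend on $f$ and is unknown to the optimizer.

To study growing dimension, fix $p\in(1,\infty)$ and a norm $\|\cdot\|_\circ$ on $\mathbb R^k$. Split $\mathbb R^d$ into $m$ blocks, so that $d=km$, and define the **$\ell_p$-sum**
$$K_m=\Big\{e\in(\mathbb R^k)^m:\ \frac1m\sum_{i=1}^m\|\sqrt m\,e_i\|_\circ^p\le1\Big\}.\tag{3}$$
The normalization gives evenly spread perturbations a Euclidean length of order one. The case $k=1$ gives $\ell_p$ balls, and larger $k$ gives mixed and group norms.

## 4 Analysis

We use the function class of Xie et al. [2024]. Proofs are in Appendix A.

**Assumption 4.1.** The function $f:\mathbb R^d\to\mathbb R$ is convex and bounded below.

**Assumption 4.2.** The gradient $\nabla f$ is $L$-Lipschitz.

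Call $K$ *strictly convex* if every nonzero linear functional has a unique maximizer over $K$. Such a set has nonempty interior.

**Theorem 4.3.** *Fix $L,\rho>0$ and consider the exact oracle (SAM).*

*(i) If $K$ is strictly convex, there is a deterministic base optimizer with $\nabla f(\hat x_t)\to0$ for every $f$ satisfying Assumptions 4.1 and 4.2.*

*(ii) Otherwise there is $c_K>0$, depending only on $K$, with the following property. For every base optimizer, some $C^\infty$ function $f$ satisfies both assumptions, attains its minimum, and has*
$$\Pr\big(\|\nabla f(\hat x_t)\|\ge c_KL\rho\big)\ge\tfrac12\quad\text{for infinitely many }t.$$

*Remark 4.4.* The optimizer in (i) is an exhaustive search. It shows that flat faces are the only obstruction to convergence, but gives no useful rate.

The benchmark for efficiency is the Euclidean guarantee of Si and Yun [2023], which survives small errors.

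**Proposition 4.5.** *Let $K$ be the Euclidean unit ball. Suppose Assumptions 4.1 and 4.2 hold, $f$ has a minimizer of norm at most $R$, and $\rho\le R$. Allow any rounding of precision $1/(3T)$, and a further error of norm at most $LR/(5\sqrt T)$ in each answer. Gradient descent on the answers, with $x_0=0$ and stepsize $1/(5L\sqrt T)$, satisfies*
$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\le\frac{5L^2R^2}{\sqrt T}.$$

If $p=2$ and $\|\cdot\|_\circ$ comes from an inner product, a blockwise change of variables gives the same result for $K_m$, with constants independent of $m$. The other members of (3) behave very differently. The starting point is that convexity places no restriction, beyond Lipschitz continuity, on the derivative *normal* to a subspace.

**Lemma 4.6.** *Let $G:\mathbb R^n\to\mathbb R^{n'}$ be $\Lambda$-Lipschitz with $\|G\|\le\sqrt2$. There is a convex, $2$-Lipschitz function $I$ on $\mathbb R^n\times\mathbb R^{n'}$, with $(1+\Lambda^2)$-Lipschitz gradient, such that $I(z)\ge2\|z\|-10$ and*
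$$I(y,0)=\tfrac12\|y\|^2,\qquad\nabla I(y,0)=(y,G(y))\qquad\text{for }\|y\|\le1.$$

We store a hard fixed-point problem in $G$, along directions that the optimizer cannot guess. A Euclidean perturbation would keep this component in the hidden directions. A non-Euclidean perturbation converts part of it into a visible displacement. That displacement carries the second gradient evaluation into a region where the hidden directions leave no trace.

**Theorem 4.7.** *Fix $p\in(1,\infty)$, $\alpha\in(0,1/2)$, and a norm $\|\cdot\|_\circ$ with a strictly convex unit ball. Suppose that $p\ne2$ or that $\|\cdot\|_\circ$ does not come from an inner product. There are $c,C,m_0>0$, depending only on these data, such that the following holds for $K=K_m$, $m\ge m_0$ and all $L,\rho>0$.*

*For every base optimizer there are a function $f$ satisfying Assumptions 4.1 and 4.2, with a minimizer of norm at most $C\rho$, and a rounding of precision $\zeta=m^{-\alpha}$, such that with probability at least $0.99$,*
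$$\|\nabla f(\operatorname{rd}(x_t))\|\ge cL\rho\qquad\text{for all }t<\exp(m^c).$$

*Remark 4.8.* Outputs can be counted as queries. The unrounded points satisfy $\|\nabla f(x_t)\|\ge L(c\rho-\zeta\|x_t\|)$. Since the bound counts all queries, polynomially many processors still need $\exp(d^{\Omega(1)})$ rounds. For $p=k=2$ and a nearly Euclidean $\|\cdot\|_\circ$, the sets $K_m$ are as close to the Euclidean ball as desired, uniformly in $m$.

The errors can also be placed in the gradients.

**Corollary 4.9.** *In the setting of Theorem 4.7, fix $R,\varepsilon>0$ and let $m$ be sufficiently large. Suppose that there is no rounding, all queries satisfy $\|x_t\|\le R\rho$, and answers have worst-case errors of norm at most $\varepsilon L\rho$. Then the conclusion holds in the form $\|\nabla f(x_t)\|\ge cL\rho/2$, where $c$ does not depend on $R$ or $\varepsilon$.*

## 5 Consequences for SAM Variants

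### 5.1 Perturbation sets with flat faces

The following sets, with $d\ge2$, are not strictly convex.

| Perturbation set $K$ | $R_K$ |
|---|---|
| Unit $\ell_\infty$ ball | $\sqrt d$ |
| Unit spectral ball of $n_1\times n_2$ matrices, $n_1,n_2\ge2$ | $\sqrt{\min(n_1,n_2)}$ |
| Layerwise: a product of $\ell\ge2$ Euclidean unit balls | $\sqrt\ell$ |
| Unit $\ell_1$ ball, or unit nuclear ball with $n_1,n_2\ge2$ | $1$ |
| Fixed mask: the unit ball of a proper nonzero coordinate subspace | $1$ |

**Corollary 5.1.** *For these sets, Theorem 4.3(ii) holds with $c_K=cR_K$ for a universal constant $c>0$.*

Thus the floor in (2) is optimal up to a constant over all base optimizers, although (2) holds for arbitrary perturbations in $\rho K$.

### 5.2 Mixing in the clean gradient

SAMPa-$\lambda$ passes on a mixture of a clean and a perturbed gradient. Placing its auxiliary points at the iterate gives the oracle
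$$S_f^\lambda(x)=\lambda\nabla f(x)+(1-\lambda)S_f(x),$$
which is also the update direction of Zhao et al. [2022]. A small clean component need not restore convergence.

**Proposition 5.2.** *For a fixed mask and $0\le\lambda\le1/2$, Theorem 4.3(ii) also holds for the oracle $S_f^\lambda$. This threshold is sharp when only one coordinate $i$ is perturbed and $\phi(g)=0$ for $g_i=0$. In that case, for $1/2<\lambda\le1$,*
$$\nabla f(x)=\frac1\lambda\sum_{j\ge0}\Big(-\frac{1-\lambda}\lambda\Big)^jS_f^\lambda(x+j\rho e),\tag{4}$$
*where $e$ is the $i$-th basis vector times the sign of the $i$-th entry of $S_f^\lambda(x)$.*

Both results are proved in Appendix B.

## 6 Related Works

**SAM with a fixed radius.** Si and Yun [2023] prove the Euclidean convex guarantee, and give counterexamples for the standard SAM iteration in nonconvex, nonsmooth and stochastic settings. Khanh et al. [2024] treat diminishing stepsizes, and Xie et al. [2024] extend the guarantee to SAMPa. Adly and Le [2026] and Oikonomou and Loizou [2026] study floors and cycles of particular updates. Our lower bounds hold for all base optimizers on deterministic smooth convex problems.

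**Other geometries.** Zhong et al. [2026] formulate SAM for general norms and study spectral perturbations. Geetika et al. [2026] and Zhai et al. [2026] analyze combinations of SAM with Muon. Corollary 5.1 shows that replacing the base optimizer cannot remove the floor for spectral perturbations computed from the current gradient.

**Techniques.** The search in Theorem 4.3(i) follows the idea of simplicial fixed-point approximation [Scarf, 1967]. Lemma A.1 is a variant of the hidden-path construction of Hirsch et al. [1989] and its Euclidean version by Rubinstein [2016]; see also Lin and Sternfeld [1985]. Lemma 4.6 uses the conjugate interpolation formula of Taylor et al. [2017]. Revealing random directions one at a time is standard [Carmon et al., 2020], as is using an oracle's tolerance to erase small correlations [Feldman et al., 2017]. The new step is to use the nonlinearity of the perturbation rule to connect the hidden path to convex minimization.

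## 7 Conclusion and Limitations

Whether SAM can discard its clean gradient depends on the perturbation set. Fixed-radius convergence on smooth convex functions is possible exactly for strictly convex sets. Within the family (3), efficiency under small worst-case errors further requires an ellipsoid. A variant with another geometry that is to meet these requirements must change the information it gives to its base optimizer.

The exponential bound uses adversarial errors. We do not determine the complexity for strictly convex sets under exact arithmetic or random noise. Our oracle computes the perturbation at the queried point, so stale perturbations, momentum-guided perturbations and weight-dependent sets are not covered. The hard objectives are worst-case and need not be strongly convex. Our results do not address generalization.

## A Proofs for Section 4

We use three elementary tools.

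*Scaling.* In the lower bounds we take $\rho=1$ and any fixed smoothness constant. The general case follows by replacing $f$ with a multiple of $\rho^2f(\cdot/\rho)$.

*Projection.* Let $P$ be an injective linear map into $\mathbb R^d$, let $f=F\circ P^\top$, and put $z=P^\top x$. Then $\nabla f(x)=P\nabla F(z)$ and
$$S_f(x)=P\nabla F(z+\bar e),\qquad\bar e\in\operatorname*{argmax}_{e\in P^\top K}\langle\nabla F(z),e\rangle.\tag{5}$$

*Smoothed maximum.* Fix an even convex $C^\infty$ function $\psi$ with $\psi(s)=|s|$ for $|s|\ge1$. Set $\operatorname{smax}(s,t)=\frac12(s+t+\psi(s-t))$. This function is convex and at least $\max(s,t)$, with equality for $|s-t|\ge1$. Its partial derivatives are $\beta$ and $1-\beta$, where $\beta\in[0,1]$ depends only on $s-t$. In particular, the smoothed maximum of convex functions is convex.

### A.1 Proof of Theorem 4.3(i)

At stage $n$, query the grid $\frac1n\mathbb Z^d\cap[-n,n]^d$. For each grid cube, compute the distance from $0$ to the convex hull of the answers at its vertices. Let $\mu_n$ be the least distance, and let $z_n$ be a vertex of a cube attaining it. Output $z_n$ until the next stage ends.

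We first show that $\mu_n\to0$. For $e=\phi(\nabla f(x))$, convexity gives
$$\langle S_f(x),x\rangle\ge f(x+\rho e)-f(\rho e)\ge-C_f,\qquad C_f=\max_{\rho K}f-\inf f.$$
Let $S_n$ be the piecewise multilinear interpolation of the answers. Fix $R>0$ and take $n\ge R$. By Brouwer's theorem, some $x$ equals the projection of $x-S_n(x)$ onto the ball of radius $R$. Either $S_n(x)=0$, or $\|x\|=R$ and $S_n(x)$ is a negative multiple of $x$. Since $S_f$ is bounded on bounded sets, both cases give
$$R\|S_n(x)\|=-\langle S_n(x),x\rangle\le C_f+o(1).$$
The vector $S_n(x)$ is a convex combination of the answers on one cube. Hence $\limsup\mu_n\le C_f/R$ for every $R$.

Now suppose $\|\nabla f(z_n)\|\ge\delta>0$ along a subsequence. By strict convexity, $\phi(g)$ depends only on $g/\|g\|$ and is uniformly continuous on the sphere. As $\nabla f$ is Lipschitz, all answers on the chosen cube lie within $o(1)$ of $S_f(z_n)$. If $K$ contains the ball of radius $r_K>0$, then (1) gives $\|S_f(z_n)\|\ge\delta r_K/R_K$. This contradicts $\mu_n\to0$. ∎

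### A.2 Proof of Theorem 4.3(ii)

**Reduction to the plane.** Choose $a\ne0$ with more than one maximizer over $K$, scaled so that $h:=h_K(a)\in\{0,1\}$. If $h=1$, take two distinct maximizers $e^+,e^-$, which are linearly independent. If $h=0$, take $e^+=-e^-\ne0$ in $K$. In both cases choose $b$ with $\langle b,e^\pm\rangle=\pm1$.

The matrix $P=(a,b)$ is injective. The set $P^\top K$ contains the points $(\pm h,\pm1)$ and lies in $[-h,h]\times[-H,H]$, where $H=h_K(b)$. Consequently, every maximizer $\bar e$ for a planar gradient $g$ satisfies
$$g_2\ne0\ \Rightarrow\ \bar e_2\operatorname{sgn}g_2\ge1,\qquad\quad g_2=0\ne g_1\ \Rightarrow\ \bar e_1=h\operatorname{sgn}g_1.\tag{6}$$

**The functions.** Put $B=(H+1)^2+11$, $u=1/B$, $U=(-u,u)^2$ and
$$F_0(z)=\operatorname{smax}(\tfrac12\|z\|^2,\ B|z_2|-2).$$
This function equals $\frac12\|z\|^2$ for $|z_2|\le u$ and outside a compact set. It is therefore convex and $C^\infty$ with bounded Hessian. Convexity also shows that $\partial_2F_0(z)$ has the sign of $z_2$. By the choice of $B$,
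$$\nabla F_0(z)=(0,B\operatorname{sgn}z_2)\quad\text{if }|z_1|\le2\text{ and }\tfrac12\le|z_2|\le H+1.\tag{7}$$

Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$, positive exactly on $(-u,u)$, and equal to $1$ on $[-u/2,u/2]$. For $\omega\in[-\kappa,\kappa]^2$, define
$$E_\omega(z)=\chi(z_1)\chi(z_2)\langle\omega,z\rangle,\qquad F_\omega=F_0-E_\omega.$$
Choose $\kappa\in(0,u/4]$ so small that $\|\nabla E_\omega\|\le u/4$ and $\|\nabla^2E_\omega\|\le1/2$. The functions $F_\omega$ are convex, attain their minima, and have a common smoothness constant. The objectives are $F_\omega\circ P^\top$.

**Queries with $z\notin U$.** The clean gradient, and hence the perturbation, does not depend on $\omega$. If $z_2\ne0$, then (6) gives $|z_2+\bar e_2|\ge1$. If $z_2=0$, it gives $|z_1+\bar e_1|\ge|z_1|\ge u$. So $z+\bar e\notin U$, and the answer does not depend on $\omega$.

**Queries with $z\in U$.** The sign of $\partial_2F_\omega(z)$ is
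$$s=\operatorname{sgn}\big(z_2-\omega_2\chi(z_1)\big).\tag{8}$$
For $|z_2|\le u/2$ this follows by differentiation, and otherwise both signs equal that of $z_2$. Call the query a *tie* if $s=0$. If it is not a tie, (6) and (7) show that the answer is $P(0,Bs)$.

**Ties can be avoided.** Define an ideal run that uses these answers and sets $s=1$ at ties. It depends only on the seed and on $\omega_2$. Fix the seed. Each query has at most two possible answers, so only countably many queries can occur as $\omega_2$ varies. Each of them is a tie for at most one $\omega_2$. By Fubini's theorem, for some $\omega_2\in[-\kappa,\kappa]$ the ideal run almost surely has no ties.

Let $F_\pm$ correspond to $\omega=(\pm\kappa,\omega_2)$. By induction on $t$, both true runs almost surely equal the ideal run, so their outputs coincide.

**Conclusion.** On $[-u/2,u/2]^2$, the gradients of $F_+$ and $F_-$ differ by $2\kappa$. Elsewhere $\|\nabla F_0\|\ge u/2$ by convexity along rays, so both gradients have norm at least $u/4$. Thus $\max_\pm\|\nabla F_\pm(z)\|\ge\kappa$ everywhere. For each $t$, one of the two signs attains this bound with probability at least $1/2$, and one sign does so for infinitely many $t$. After scaling, the claim holds with
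$$c_K=c(H)\,\sigma_{\min}(P)/\sigma_{\max}(P)^2,\tag{9}$$
where $c(H)>0$ depends only on $H$. ∎

### A.3 Proof of Proposition 4.5

Scale so that $L=R=1$, and put $\eta=1/(5\sqrt T)$. We show by induction that $f(x_t)-\min f\le1$ and $\|x_t\|\le3\eta t$ for $t\le T$.

Given these bounds, $g=\nabla f(x_t)$ and $g'=\nabla f(\operatorname{rd}(x_t))$ satisfy $\|g\|\le\sqrt2$ and $\|g'-g\|\le\eta$. The answer is $S=g'+D+D'$, where $\|D\|\le1$, $\|D'\|\le\eta$, and $\langle g',D\rangle\ge0$ by monotonicity. Hence $\|S\|\le3$ and $\langle g,S\rangle\ge\|g\|^2-4\eta$. Smoothness gives
$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|^2+9\eta^2.$$
Both $f(x_0)-\min f$ and $9\eta^2T$ are at most $1/2$. This closes the induction, and summing over $t$ proves the claim. ∎

### A.4 Proof of Lemma 4.6

Put $L_0=1+\Lambda^2$ and $\theta_y=(y,G(y))$. Define
$$\Omega(\theta)=\sup_{\|y\|\le1}\Big\{\langle(y,0),\theta\rangle-\tfrac12\|y\|^2+\tfrac1{2L_0}\|\theta-\theta_y\|^2\Big\}$$
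for $\|\theta\|\le2$, and $\Omega=+\infty$ elsewhere. This function is closed, $1/L_0$-strongly convex, and at most $10$ on its domain. Its conjugate $I=\Omega^*$ is therefore $2$-Lipschitz, has $L_0$-Lipschitz gradient, and satisfies $I(z)\ge2\|z\|-10$.

Let $\|y_0\|\le1$. Since $\|\theta_{y_0}-\theta_y\|^2\le L_0\|y_0-y\|^2$, every term in the supremum at $\theta=\theta_{y_0}$ is at most $\frac12\|y_0\|^2$. Equality holds for $y=y_0$. The gradient $(y_0,0)$ of that term is thus a subgradient of $\Omega$ at $\theta_{y_0}$. Conjugacy gives $\nabla I(y_0,0)=\theta_{y_0}$ and $I(y_0,0)=\frac12\|y_0\|^2$. ∎

### A.5 A map with hidden zeros

**Lemma A.1.** *To unit vectors $u_1,\dots,u_N\in\mathbb R^n$, $N\ge4$, one can associate a map $W_N$ from $\mathbb R^n$ to the unit ball, with $W_N(y)=y/\|y\|$ for $\|y\|\ge2$. If $|\langle u_i,u_j\rangle|\le0.01$ for all $i\ne j$, then:*

*(a) $W_N$ is Lipschitz with a universal constant.*

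*(b) If $0\le J\le N-4$ and $|\langle y,u_j\rangle|\le0.01\|y\|$ for all $j>J$, then $\|W_N(y)\|=1$ and $W_N(y)=W_{J+4}(y)$.*

*Proof.* Let $\Gamma(\tau)=\sum_{j=1}^Na_j(\tau)u_j$, where $a_j(\tau)=(1-|\tau-j|)_+$. This curve is $2$-Lipschitz, lies in the unit ball, and vanishes for $\tau\le0$. Put $\delta=10^{-3}$ and $D(y)=\operatorname{dist}(y,\Gamma([0,N]))$.

If $D(y)\le3\delta$, let $\tau(y)$ be the mean of $\tau\in[0,N]$ under the weight $(4\delta-\|y-\Gamma(\tau)\|)_+$. The total weight is at least $\delta^2/8$. Let $\ell$ decrease linearly from $3$ to $-3$ on $[\delta,2\delta]$, and let $\chi$ decrease linearly from $1$ to $0$ on $[2\delta,3\delta]$. Extend both as constants outside these intervals. Define
$$\Theta(y)=\chi(D(y))\,\Gamma\big(\tau(y)+\ell(D(y))\big),\qquad W_N(y)=\frac{y-\Theta(y)}{\max\{\|y-\Theta(y)\|,\delta\}},$$
with $\Theta(y)=0$ if $D(y)\ge3\delta$. In particular, $\Theta(y)=0$ for $\|y\|\ge2$.

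Now assume near-orthogonality. The Gram matrix of any four of the $u_j$ has eigenvalues at least $0.97$. Hence $\|\Gamma\|\ge2/3$ on $[1,N]$. Moreover,
$$\|\Gamma(\tau)-\Gamma(\tau')\|\ge\tfrac13\min\{|\tau-\tau'|,1\}\quad\text{on }[0,N].\tag{10}$$
To see this, take $\tau<\tau'$ and $j=\max\{1,\lceil\tau'\rceil-1\}$. If $\tau\ge j-1$, the function $a_j+2a_{j+1}$ changes by exactly $\tau'-\tau$. Otherwise $a_j+a_{j+1}$ changes from $0$ to $1$. The coefficient vectors thus differ by at least $\min\{\tau'-\tau,1\}/\sqrt5$, which proves (10).

(a) By (10), the support of the weight has diameter at most $24\delta$. Therefore
$$\|y-\Gamma(\tau(y))\|\le52\delta.\tag{11}$$
If $\|y-y'\|\le\delta$ and both weights are defined, their supports lie in one interval of length $27\delta$. The weights differ pointwise by at most $\|y-y'\|$. The lower bound on total weight then gives $|\tau(y)-\tau(y')|\le C\|y-y'\|$ with $C$ universal. It follows that $\Theta$ and $W_N$ have universal Lipschitz constants.

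(b) For $\tau\in[J+1,N]$, we have $\|y-\Gamma(\tau)\|^2\ge\|y\|^2-0.02\|y\|+4/9>1/4$. This part of the path affects neither the weight nor $\min\{D(y),3\delta\}$. Thus $\tau(y)\le J+1$ whenever it is defined, and $\Theta(y)$ uses only $u_1,\dots,u_{J+4}$.

It remains to prove $\|y-\Theta(y)\|\ge\delta$. There are three cases.

- If $D(y)\le\delta$, then $\Theta(y)=\Gamma(\tau(y)+3)$. By (10) and (11), the distance is at least $1/3-52\delta$.
- If $2\delta<D(y)<3\delta$ and $\tau(y)>3$, then $\Theta(y)$ and $\Gamma(\tau(y))$ involve disjoint sets of the $u_j$. Their squared distance is at least $4/9-0.02>1/4$, and (11) applies again.
- In every other case, $D(y)>\delta$ and $\Theta(y)\in\Gamma([0,N])$. ∎

### A.6 Hidden directions with a visible effect

Assume the hypotheses of Theorem 4.7. Let $q$ be conjugate to $p$, and put
$$n=\lfloor m^{c_0}\rfloor,\qquad c_0=\min\{1/(q+4),\ 1/2-\alpha\}.$$
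Constants below do not depend on $m$. We write $\nabla_1$ for the gradient in the first factor of $\mathbb R^n\times\mathbb R^{1+n}$.

**Lemma A.2.** *There are $c_1\in(0,1]$ and $C_1$ such that, for large $m$, some random linear map $P=(P_1,P_2):\mathbb R^n\times\mathbb R^{1+n}\to\mathbb R^d$ has the following properties.*

*(a) The ranges of $P_1$ and $P_2$ are orthogonal, and the singular values of $P$ lie in $[1/C_1,C_1]$.*

*(b) The map $P_1$ and the norm $h=h_{K_m}\circ P$ are deterministic. The norm $h$ is $C^1$ away from $0$, and $\|\theta\|/C_1\le h(\theta)\le C_1\|\theta\|$.*

*(c) Let $\Pi$ be the orthogonal projector onto the range of $P_2$. For each fixed $x$, we have $\Pr(\|\Pi x\|>\zeta\|x\|)\le2e^{-\Omega(n)}$.*

*(d) If $\|w\|=1$, $\ell\ge0$ and $\|y\|\le c_1$, then $\|\nabla_1h(\ell w+y,1,w)\|\ge2c_1$.*

*Proof.* Let $\Phi$ be the $q$-th power of the norm dual to $\|\cdot\|_\circ$. It is even, convex and $C^1$, and
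$$h_{K_m}(g)^q=\frac1m\sum_i\Phi(\sqrt m\,g_i).$$

**Step 1: using non-Euclidean geometry.** Let $Z$ be a standard Gaussian and put $\Psi_{a,b}(r)=\mathbb E\,\Phi(a+rZb)$. We claim that some $a_+,a_-,b\in\mathbb R^k$ satisfy
$$\Psi'_{a_+,b}(1)>\Psi'_{a_-,b}(1).\tag{12}$$
Otherwise, rescaling $b$ shows that $\Psi'_{a,b}(r)$ is independent of $a$ for all $r>0$. Integrating gives
$$\mathbb E\,\Phi(a+rZb)-\Phi(a)=r^q\,\mathbb E|Z|^q\,\Phi(b).$$
For $a=b\ne0$, the left side is asymptotic to $\frac12q(q-1)r^2\Phi(b)$ as $r\to0$. Hence $q=2$.

Now take a point $a$ where $\Phi$ has a second-order expansion, which exists by Alexandrov's theorem. Divide by $r^2$ and let $r\to0$. Quadratic growth justifies dominated convergence, and we obtain $\Phi(b)=\frac12\langle b,\nabla^2\Phi(a)b\rangle$ for all $b$. So $p=2$ and the norm comes from an inner product, a contradiction.

By (12), $b\ne0$ and $a_+,a_-$ are not both zero. For $\vartheta\in(0,1)$, define
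$$\varphi(s)=\sum_{\sigma,\xi\in\{\pm1\}}\big[\Phi(\sigma a_\xi+\xi sb)-\Phi(\sigma a_\xi+(\xi-\vartheta)sb)\big].$$
Symmetry gives $\mathbb E\varphi(Z)=2\vartheta(\Psi'_{a_+,b}(1)-\Psi'_{a_-,b}(1))+o(\vartheta)$. Fix $\vartheta$ so that this is positive.

**Step 2: a finite design.** Let $M=\lfloor m/4\rfloor$. There are $\gamma_1,\dots,\gamma_M\in\mathbb R^n$ of norm $\sqrt n$ such that, for each of the three functions $Q(s)=s^2,\ |s|^q,\ \varphi(s)$,
$$\sup_{\|w\|=1}\Big|\frac1M\sum_jQ(\langle\gamma_j,w\rangle)-\mathbb EQ(Z)\Big|\longrightarrow0.\tag{13}$$
Indeed, draw the $\gamma_j$ independently and uniformly from the sphere. Their marginals converge to $Z$ with all moments. The summands are $O(n^{(q+1)/2})$, and their Lipschitz constants in $w$ are polynomial in $n$. Since $M\ge n^{q+3}$ for large $m$, Hoeffding's inequality bounds the probability of a deviation $\epsilon$ at one $w$ by $2e^{-\Omega(\epsilon^2n^2)}$. A union bound over a net of size $e^{O(n\log n)}$ proves (13). Fix such vectors.

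**Step 3: hidden labels.** Arrange $4M$ blocks into $M$ groups of four. Independently in each group, assign the four labels $(\sigma,\xi)\in\{\pm1\}^2$ by a uniformly random bijection. For $\theta=(v,s,w)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$, let the block of $P\theta$ with label $(\sigma,\xi)$ in group $j$ be
$$m^{-1/2}\big(s\sigma a_\xi+\langle\gamma_j,v+\xi w\rangle b\big).$$
Unused blocks are zero.

Summing over the labels cancels all cross terms between $v$, $s$ and $w$ in $\|P\theta\|^2$. Together with (13), this gives (a).

The map $P_1$ does not involve the labels. Neither does
$$h(\theta)^q=\frac1m\sum_j\sum_{\sigma,\xi}\Phi\big(s\sigma a_\xi+\langle\gamma_j,v+\xi w\rangle b\big).$$
The bounds in (b) follow from (13) for $|s|^q$. For the lower bound, use $\Phi(A+A')+\Phi(-A+A')\ge2\max\{\Phi(A),\Phi(A')\}$.

For (c), write $P_2^\top x=\sum_jY_j$ by groups. The $Y_j$ are independent and have mean zero. They satisfy $\|Y_j\|\le b_j$ for numbers with $\sum_jb_j^2\le C(n/m)\|x\|^2$. Hoeffding's inequality in Hilbert space [Pinelis, 1994] states that
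$$\Pr\Big(\Big\|\sum_jY_j\Big\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2\sum_jb_j^2}\Big).$$
Since $\|\Pi x\|\le C_1\|P_2^\top x\|$ and $\zeta^2m/n\ge n$, part (c) follows.

For (d), we have
$$h(0,1,w)^q-h(-\vartheta w,1,w)^q=\frac1m\sum_j\varphi(\langle\gamma_j,w\rangle).$$
By (13) and (b), $h(0,1,w)-h(-\vartheta w,1,w)\ge\Delta$ for a constant $\Delta>0$. Put $c_1=\min\{1,\Delta/(2C_1+2)\}$. The convex function $\ell\mapsto h(\ell w+y,1,w)$ increases by at least $\Delta-2C_1c_1\ge2c_1$ between $-\vartheta$ and $0$. Its derivative at every $\ell\ge0$ is therefore at least $2c_1$. ∎

### A.7 Proof of Theorem 4.7

Let $T=\lceil\exp(m^{c_0/2})\rceil$ and $N=4T$. Draw $P$ from Lemma A.2 and, independently, draw independent uniform unit vectors $u_1,\dots,u_N\in\mathbb R^n$.

**The objective.** Suppose the $u_j$ are nearly orthogonal in the sense of Lemma A.1. Put $r=c_1/3$ and $w(y)=W_N(2y/r)$, so that $w(y)=y/\|y\|$ for $\|y\|\ge r$. Apply Lemma 4.6 to $G(y)=(1,w(y))$. For $z=(y,z')\in\mathbb R^n\times\mathbb R^{1+n}$, define
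$$F(z)=\operatorname{smax}\big(I(z),\ B(\|y\|-2r)\big),\qquad f=F\circ P^\top.$$
We have $-10\le I(z)\le2\|z\|$. Hence a large constant $B\ge1$, depending only on $r$ and $C_1$, ensures that
$$\nabla F(z)=\nabla I(z)\quad\text{if }\|y\|\le r,\tag{14}$$
$$\nabla F(z)=(By/\|y\|,0)\quad\text{if }\|y\|\ge3r\text{ and }\|z'\|\le C_1.\tag{15}$$
In each region, the corresponding argument of $\operatorname{smax}$ exceeds the other by more than one.

The function $F$ is convex. Both arguments have bounded gradients, and the second has Hessian norm at most $B/r$ wherever it is active. So $\nabla F$ and $\nabla f$ have Lipschitz constants independent of $m$. Since $F(0)=0$ and $F(z)\ge2\|z\|-10$, the function $F$ has a minimizer of norm at most $5$. By Lemma A.2(a), $f$ has one of norm at most $5C_1$.

**Answers at points with no hidden component.** Suppose $P^\top x=(y,0)$ and $\|w(y)\|=1$. Put $\theta=\nabla F(y,0)$. We claim that $\|\theta\|\ge1/2$, and that the perturbation $\bar e=\nabla h(\theta)$ in (5) satisfies
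$$\|y+\nabla_1h(\theta)\|\ge3r.\tag{16}$$

If $\|y\|\ge3r$, then $\theta=(By/\|y\|,0)$. The identity $\langle\nabla h(\theta),\theta\rangle=h(\theta)>0$ shows that $\langle\nabla_1h(\theta),y\rangle>0$, which gives (16).

If $\|y\|<3r$, then Lemma 4.6 and (14) give
$$\theta=\beta\,(y,1,w(y))+(1-\beta)\,(Bw(y),0,0).$$
Here $\beta\in[0,1]$ is determined by $\frac12\|y\|^2-B(\|y\|-2r)$. If $\beta<1$, then $w(y)=y/\|y\|$. Thus $\|\theta\|\ge\max\{\beta,(1-\beta)B\}\ge1/2$. For $\beta>0$, the vector $\theta$ is a positive multiple of one covered by Lemma A.2(d), so $\|\nabla_1h(\theta)\|\ge6r$. The same bound holds for $\beta=0$ by continuity. This proves (16).

Since $\|\bar e\|\le C_1$, equation (15) applies at the perturbed point. Therefore
$$S_f(x)=B\,P_1\frac{y+\nabla_1h(\theta)}{\|y+\nabla_1h(\theta)\|}=:\mathcal A(y,w(y)).\tag{17}$$
By Lemma A.2(b), $\mathcal A$ is a *deterministic* function of its two arguments. In particular, it does not depend on the labels. Set $\mathcal A=0$ where the formula is undefined.

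**The ideal run.** Answer query $x_t$ with
$$\mathcal A\big(y_t,\ W_{4t+4}(2y_t/r)\big),\qquad y_t=P_1^\top x_t.$$
In this run, $x_t$ depends only on the seed and $u_1,\dots,u_{4t}$. It is independent of the labels and of all later $u_j$. Consider the event that

1. $|\langle u_i,u_j\rangle|\le0.01$ for all $i\ne j$;
2. $|\langle y_t,u_j\rangle|\le0.01\|y_t\|$ for all $t<T$ and $j>4t$;
3. $\|\Pi x_t\|\le\zeta\|x_t\|$ for all $t<T$.

Concentration on the sphere and Lemma A.2(c) bound its failure probability by $O(T^2)e^{-\Omega(n)}$. This is at most $0.01$ for large $m$. By averaging, we can fix labels and vectors satisfying item 1 such that the event has probability at least $0.99$ over the seed.

**The true run.** Define $\operatorname{rd}(x)=x-\Pi x$ when $\|\Pi x\|\le\zeta\|x\|$, and $\operatorname{rd}(x)=x$ otherwise. On the event above, Lemma A.2(a) gives $P^\top\operatorname{rd}(x_t)=(y_t,0)$. Lemma A.1(b) shows that $w(y_t)=W_{4t+4}(2y_t/r)$ is a unit vector. By (17), each ideal answer is exactly $S_f(\operatorname{rd}(x_t))$.

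The true and ideal runs thus coincide by induction. For every $t<T$,
$$\|\nabla f(\operatorname{rd}(x_t))\|=\|P\nabla F(y_t,0)\|\ge\frac1{2C_1}.$$
Scaling completes the proof. ∎

### A.8 Proof of Corollary 4.9

A finite-dimensional strictly convex space is uniformly convex. For $1<p<\infty$, so is the $\ell_p$-sum of countably many copies of it [Day, 1941]. The dual of that sum is uniformly smooth, meaning that the derivative of its norm is uniformly continuous on the unit sphere.

The norm $h$ is isometric to a subspace norm of this dual. By Lemma A.2(b), $\nabla h$ therefore has a modulus of continuity on $\{\|\theta\|\ge1/4\}$ that is independent of $m$.

On the event in Appendix A.7, we have $\|x_t-\operatorname{rd}(x_t)\|\le\zeta R\to0$ and $\|\nabla F(y_t,0)\|\ge1/2$. Equation (5) gives $\|S_f(x_t)-S_f(\operatorname{rd}(x_t))\|\to0$, uniformly in $t<T$. For large $m$, the ideal answers are thus admissible inexact answers at the unrounded queries. The gradient bound follows from Remark 4.8. ∎

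## B Proofs for Section 5

**Proof of Corollary 5.1.** We choose $a$ and $b$ in Appendix A.2.

- For $\ell_\infty$, split the coordinates into two nearly equal sets $A,A'$. Take $a=\mathbf 1_A/|A|$ and $b=\mathbf 1_{A'}/|A'|$.
- For spectral and layerwise sets, do the same with the diagonal entries, or with one coordinate per layer.
- For $\ell_1$ and nuclear sets, take the sum and difference of two basis vectors, or of two diagonal matrix units.
- For a mask, take an unperturbed basis vector as $a$ and a perturbed one as $b$.

In each case $P^\top K$ is $[-1,1]^2$ or $\{0\}\times[-1,1]$, so $H=1$. The vectors $a,b$ are orthogonal, with norms within universal factors of $1/R_K$. Now apply (9). ∎

**Proof of Proposition 5.2.** Use the projection for masks above. Take $u=1/4$, and define $U$, $E_\omega$ and $\kappa$ as in Appendix A.2. For $\nu=\lambda/(1-\lambda)\le1$, put
$$\bar E_\omega(z)=\sum_{j\in\mathbb Z}(-\nu)^{|j|}E_\omega(z_1,z_2-j),\qquad F_\omega(z)=\tfrac12\|z\|^2-\bar E_\omega(z).$$
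The summands have disjoint supports, so $F_\omega$ is convex with bounded Hessian. The sign $s$ of $\partial_2F_\omega(z)$ is given by (8) in $U$, and equals $\operatorname{sgn}z_2$ elsewhere.

If $s\ne0$, the perturbation is $(0,s)$. An integer $j$ nearest to $z_2$ satisfies $|j+s|=|j|+1$. Hence $\nabla\bar E_\omega(z+(0,s))=-\nu\nabla\bar E_\omega(z)$. The two contributions cancel in the mixture, and the answer is $P(z+(1-\lambda)(0,s))$.

If $s=0$ and $z\notin U$, then $|z_1|\ge u$. In that case $\nabla\bar E_\omega$ vanishes on the vertical line through $z$, and the answer does not depend on $\omega$. The last two steps of Appendix A.2 now apply, with $\frac12\|z\|^2$ in place of $F_0$.

For (4), monotonicity shows that the $i$-th entries of $S_f^\lambda(x)$ and $\nabla f(x)$ have the same sign. This sign persists at all points $x+j\rho e$, $j\ge0$. Writing $g_j=\nabla f(x+j\rho e)$, we get
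$$S_f^\lambda(x+j\rho e)=\lambda g_j+(1-\lambda)g_{j+1}.$$
The series in (4) telescopes to $g_0$, because $\|g_j\|$ grows at most linearly and $(1-\lambda)/\lambda<1$. ∎
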